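# Optimal Checkpoint Selection in $\tilde O(n^{5/2})$ Time, with a Matching Reduction from Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpointing lowers the memory needed to train a deep network by keeping a few activations and recomputing the others. Hong, Tsai, Wang, Liu and Wu studied how to choose the checkpoints of an $n$-layer chain in two memory models. When checkpoints are released after use, they find the optimum in $O(n)$ time. In the older and simpler model, where peak memory is the total size of the checkpoints plus the largest segment, they need $O(n^3)$ time. We ask whether the simpler model is really the harder one, and by how much.

We first solve it in $\tilde O(n^{5/2})$ time, which to our knowledge is the first truly subcubic bound. We then show that an $O(n^{5/2-\varepsilon})$-time algorithm would solve minimum-weight $k$-clique on $\nu$ vertices in $O(\nu^{(1-\varepsilon/5)k})$ time, for all large $k$ divisible by five. The exponent $5/2$ is therefore optimal among combinatorial algorithms under the combinatorial $k$-clique hypothesis.

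## 1 Introduction

### 1.1 The Cost of Choosing Checkpoints

Backward propagation needs the activations $d_0,\dots,d_n$ of the forward phase. The technique of Chen et al. [2] stores some of them, the *checkpoints*, and recomputes the others one *segment* at a time. The *checkpoint selection problem* is to minimize the size of all checkpoints plus the size of the largest segment.

Hong et al. [1] solve this problem in $O(n^3)$ time. They also observe that PyTorch releases checkpoints early and keeps a gradient buffer. The resulting objective is more complicated, yet they minimize it in $O(n)$ time. This contrast suggests that their first algorithm might be improved to linear, or at least quadratic, time.

We show that it can be improved, but only to the exponent $5/2$ unless cliques can be found much faster.

- **Theorem 1** solves checkpoint selection in $\tilde O(n^{5/2})$ time. It also computes the entire trade-off between segment memory and checkpoint memory.
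- **Theorem 2** reduces minimum-weight $5\kappa$-clique, with $\nu$ vertices per part, to a single instance of length $O(\nu^{2\kappa+16})$ with polynomially bounded integer sizes.

### 1.2 Analysis of the Budget Sweep

The cubic algorithm tries $\Theta(n^2)$ budgets for the largest segment and spends $O(n)$ time on each. Consecutive budgets differ in only one permitted segment. We turn $n$ consecutive budgets into $O(n)$ weight changes in one planar graph, where a change costs only $\tilde O(\sqrt n)$ time.

For the reduction, picture the sequence coiled around a cylinder whose circumference is the budget. It forms a grid of side about $\sqrt n$. The budget has about $n^2$ values and chooses four fifths of a clique. The checkpoints choose one of about $\sqrt n$ columns of the grid, and with it the last fifth.

There are two obstacles. First, changing the budget coils the same data into a different grid, and almost $\sqrt n$ of these grids must all encode the graph. We handle this with circumferences that factor into small primes. Second, the cost of a datum equals its length, and the budget itself is part of the objective. We handle this with blocks of data that cancel the budget exactly.

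## 2 Related Work

### 2.1 Selecting checkpoints on a chain

Chen et al. [2] treat equal sizes and give a heuristic for unequal ones. Feng and Huang [3] find the optimum in $O(n^3\log n)$ time, and Hong et al. [1] remove the logarithm. Herrmann et al. [4] study a different problem, minimizing time under a memory limit.

Apart from the two forced endpoints, checkpoint selection is the *weighted vertex integrity* problem on a path; see Drange et al. [5]. Ray et al. [6] solve that problem on interval graphs in $O(n^6\log n)$ time. We know of no earlier subcubic algorithm or superlinear lower bound for paths.

### 2.2 Shortest paths in changing planar graphs

Das, Probst Gutenberg and Wulff-Nilsen [7] maintain distances in a planar digraph of size $m$ in $\tilde O(\sqrt m)$ time per weight update and per query, when the updates are known in advance. We use their result in the following form.

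**Fact 1 ([7]).** Given a planar digraph of size $m$ with nonnegative weights and a sequence of $O(m)$ weight updates and distance queries, all queries can be answered in $\tilde O(m^{3/2})$ total time.

Bringmann, Künnemann and Nusser [8] similarly sweep a parameter with an offline data structure, for the Fréchet distance under translation. Our graph for a single budget is a path together with a queue layout in the sense of Heath and Rosenberg [9].

Our reduction borrows two ideas. Abboud and Dahlgaard [10] store a matrix at the turning points of shortest paths in a grid, and cancel the dominant term with a second grid. Bringmann et al. [11] use large cliques to drive such grids with restricted updates. Both papers concern dynamic problems, where the reduction issues the updates. Here all updates must arise from one static sequence.

### 2.3 Clique problems as a barrier

The *combinatorial $k$-clique hypothesis* (see [12]) states that no combinatorial algorithm detects a $k$-clique in $O(\nu^{k-\delta})$ time, for any $k\ge3$ and $\delta>0$. The word "combinatorial" is informal and excludes techniques of the fast matrix multiplication type. Known combinatorial savings are subpolynomial [13].

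For unrestricted algorithms, Alman and Vassilevska Williams [14] refuted the weighted clique hypotheses, with running time $O(\nu^{k-\delta\lfloor k/3\rfloor})$ for a small $\delta>0$. We do not assume those hypotheses. Theorem 2 is an unconditional reduction and applies to algorithms of every kind.

### 2.4 Summary

| | [3] | [1] | this paper |
|---|---|---|---|
| time to find the optimum | $O(n^3\log n)$ | $O(n^3)$ | $\tilde O(n^{5/2})$ |
| conditional lower bound | none | none | $n^{5/2-o(1)}$, combinatorial |

## 3 A Subcubic Algorithm

### 3.1 Problem Definition

The input is a sequence of nonnegative integer sizes $d_0,\dots,d_n$, and arithmetic on their sums takes unit time. A solution is a set $C$ of checkpoints containing $0$ and $n$. Two consecutive checkpoints $a<b$ enclose a segment of size $\ell(a,b)=\sum_{a<i<b}d_i$.

Let $c(t)$ be the minimum of $\sum_{i\in C}d_i$ over solutions whose segments all have size at most $t$. The function $c$ is nonincreasing, and the optimum is
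$$\mathrm{OPT}=\min_{t\ge0}\,(t+c(t)).$$

A set $E$ of pairs $a<b$ is *closed* if it contains every pair $(a,a+1)$ and, with each $(a,b)$, every $(a',b')$ with $a\le a'<b'\le b$. Let $c(E)$ be the minimum checkpoint memory when consecutive checkpoints must form pairs of $E$.

Let $E_0$ consist of the pairs $(a,a+1)$. Sort the other $\binom n2$ pairs by $\ell(a,b)$, breaking ties by increasing $b-a$. Let $E_\tau$ be $E_0$ together with the first $\tau$ pairs, let $\ell_\tau$ be the segment size of the $\tau$-th pair, and put $\ell_0=0$. Each $E_\tau$ is closed, and $c(t)=c(E_\tau)$ for the last $\tau$ with $\ell_\tau\le t$. It therefore suffices to compute every $c(E_\tau)$.

### 3.2 From Checkpoints to Shortest Paths

For closed $E$, let $r(a)=\max\{b:(a,b)\in E\}$. This function is nondecreasing. Write the symbols $A_1,\dots,A_n$ from left to right. For $0\le a<n$, insert a symbol $L_a$ after $A_{r(a)}$ and before the next $A$-symbol, keeping the $L$-symbols in increasing order. Call the result the *word* of $E$. In it, $A_b$ is to the left of $L_a$ exactly when $b\le r(a)$.

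The digraph $G(E)$ has these symbols as vertices. Each symbol has an arc of weight zero to its left neighbor. For $0<a<n$ there is also an arc $A_a\to L_a$ of weight $d_a$.

**Lemma 1.** The distance from $L_0$ to $A_n$ in $G(E)$ is $c(E)-d_0-d_n$.

*Proof.* If $(a,b)\in E$, we can walk from $L_a$ to $A_b$ at no cost. Hence every solution gives a walk of the stated weight.

Conversely, suppose a path uses the arcs $A_a\to L_a$ for $a=a_1,\dots,a_m$, in this order. Put $a_0=0$ and $a_{m+1}=n$. Between these arcs the path moves left, so $a_{i+1}\le r(a_i)$. Keep the indices that exceed all earlier ones. If $a$ and $b=a_{i+1}$ are consecutive kept indices, then $a_i\le a$, so $b\le r(a_i)\le r(a)$. The kept indices thus form a solution, whose inner checkpoints weigh no more than the path. ∎

### 3.3 One Planar Graph for Many Budgets

Adding the pair $(a,b)$ reverses the relative order of $L_a$ and $A_b$ and of no other two symbols. Consecutive words therefore differ by exchanging two neighbors.

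**Lemma 2.** Let $m\le n$. From the word of $E_\tau$ and the next $m$ pairs we can build, in $O(n)$ time, a planar digraph of size $O(n)$ and a sequence of $O(n)$ updates and queries whose answers give $c(E_\tau),\dots,c(E_{\tau+m})$.

*Proof.* Draw rows $0,\dots,m$ from top to bottom, where row $i$ holds a copy of the word of $E_{\tau+i}$. Add the following.

- In each row, a *horizontal* arc from each symbol to its left neighbor.
- Between rows $i-1$ and $i$, a vertical edge joining the two copies of each symbol that does not move.
- A vertex $\chi_i$ inside the square formed by the copies of the two exchanged symbols. It has arcs from both lower corners and arcs to both upper corners.
- For $0<a<n$, a *return* arc from $A_a$ in the top row to $L_a$ in the bottom row.

The $A$-symbols and the $L$-symbols each appear in increasing order. The return arcs can therefore be drawn as nested curves around the right side of the picture, and the drawing has no crossings.

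Contract all vertical edges and merge identical horizontal arcs. The graph stays planar. Each new row contributes three vertices, at most three horizontal arcs and four other arcs, so the contracted graph can be built directly in $O(n)$ time.

To represent row $i$, give each return arc its weight $d_a$, and give weight zero to

- the horizontal arcs of row $i$;
- for $h\le i$, the two arcs at $\chi_h$ that join the copies of its $A$-symbol;
- for $h>i$, the two arcs at $\chi_h$ that join the copies of its $L$-symbol.

Disable all other arcs by giving them weight $1+\sum_a d_a$.

From $A_a$ in row $i$, the enabled arcs climb to the top row, follow the return arc, and climb from the bottom row to $L_a$ in row $i$. These paths are internally disjoint from each other and from row $i$. The enabled arcs thus form a subdivision of $G(E_{\tau+i})$, apart from a dead end leaving $A_n$ and an unreachable path entering $L_0$. By Lemma 1, one query gives $c(E_{\tau+i})$. Passing to the next row changes at most ten weights. ∎

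### 3.4 The Algorithm

> **Algorithm 1: Checkpoint selection**
>
> 1. Sort the pairs and split them into batches of at most $n$ consecutive pairs.
> 2. For each batch, build the graph and the operations of Lemma 2, and answer the queries by Fact 1.
> 3. Return $\min_\tau(\ell_\tau+c(E_\tau))$.

**Theorem 1.** The whole function $c$ and an optimal set of checkpoints can be computed in $\tilde O(n^{5/2})$ time.

*Proof.* Sorting takes $O(n^2\log n)$ time. There are $O(n)$ batches, and each takes $\tilde O(n^{3/2})$ time. One shortest path computation in $G(E_\tau)$, for the best $\tau$, recovers the checkpoints as in Lemma 1. ∎

## 4 A Reduction from Clique

### 4.1 Problem Definition

In *minimum-weight $k$-clique* we are given a complete $k$-partite graph with parts $\{0,\dots,\nu-1\}$ and polynomially bounded integer edge weights. We must find the least total weight of a clique with one vertex in each part. Clique detection is the case of weights $0$ and $1$.

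Fix $k=5\kappa$ and let $\nu$ be large. Constants may depend on $\kappa$. Put
$$N=\nu^\kappa,\qquad m=(2\nu)^\kappa,\qquad Y=\nu^{\kappa+6},\qquad Q=(2\nu)^{\kappa+8}.$$

We pass through an intermediate problem in which costs and positions are independent. Order integer vectors lexicographically, written $\preceq$. A *track* is a finite set of *stones* in $\mathbb Z^5$ with nonnegative costs, whose first and last stones cost zero.

For a *stride* $s\in\mathbb Z^5$, an *$s$-route* is an increasing sequence of stones from the first to the last in which every difference of consecutive stones is $\preceq s$. Let $\gamma(s)$ be the least total cost of an $s$-route.

The reduction rests on three observations. Residues can name cliques, a track can add up the weight of a clique, and a sequence of sizes can simulate a track.

### 4.2 The First Observation: Residues Name Cliques

**Lemma 3.** In $O(Q^2)$ time we can find disjoint sets $\mathcal P_1,\dots,\mathcal P_\kappa$ of primes in $(\nu,2\nu]$, positive integers $D,R,S,Z$, and a set $\Sigma$ of $N$ integers with the following properties. Write $\mathcal P=\bigcup_i\mathcal P_i$.

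(a) $D\le\nu$, $\ \nu^3<R\le8\nu^3$, $\ \gcd(D,R)=1$, and no prime of $\mathcal P$ divides $DR$.

(b) $S\ge\nu^2Y$, $\ \Sigma\subseteq[S,S+Y)\cap[1,Q]$, and $Q^2\le Z<2Q^2$.

(c) For $\sigma\in\Sigma$ we have $R\mid\sigma-D$, and each of $\sigma$ and $\sigma-D$ has exactly one prime factor in each $\mathcal P_i$.

(d) For $\sigma\in\Sigma$ there is an integer $T=T(\sigma)$ with $4Y\le T\sigma-Z<5Y$.

*Proof.* There are $\Omega(\nu/\log\nu)$ primes in $(\nu,2\nu]$. Split them evenly into sets $\mathcal P_1,\dots,\mathcal P_{\kappa+8}$, and form all products of one prime from each set. This gives $Q/\operatorname{polylog}\nu$ integers in $(\nu^{\kappa+8},Q]$.

At least half of the gaps between consecutive products are polylogarithmic. Hence some $D\le\nu$ is the gap of $Q/\operatorname{polylog}\nu$ pairs $(\sigma-D,\sigma)$. We thin out these pairs three times.

1. Let $R$ be the most frequent product of the three factors of $\sigma-D$ from the last three sets, and keep the pairs with this product. We lose a factor of at most $\nu^3$.
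2. Keep the values of $\sigma$ in the most populated interval of length $Y$. We lose a factor $O(Q/Y)=O(\nu^2)$.
3. Each $\sigma$ satisfies (d) for at least $Y$ of the $Q$ integers $Z\in[Q^2,Q^2+Q)$. Choose the best $Z$. We lose another factor $O(\nu^2)$.

At least $\nu^{\kappa+1}/\operatorname{polylog}\nu\ge N$ values remain. Let $\Sigma$ consist of $N$ of them and put $S=\min\Sigma$. Exhaustive search makes all these choices in $O(Q^2)$ time. ∎

Note that $RDm\le Y$ and $T\ge Q$. The strides we use are
$$\mathcal S=\{(\sigma,\,2Z,\,x,\,x',\,j):\ \sigma\in\Sigma,\ \ 0\le x,x'<N,\ \ 0\le j<m\}.$$
For $\sigma\in\Sigma$, define
$$U_\sigma=\{T\sigma-y:\ \ 2Y\le y<3Y,\ \ y\equiv\sigma-S\!\!\pmod D,\ \ R\mid T\sigma-y\}.$$
This is an arithmetic progression with difference $RD$ and at least $m$ terms.

Divide the parts of the graph into five groups of $\kappa$ parts. An integer $z$ and a prime $p\in\mathcal P_i$ *name* the vertex $(z\bmod p)\bmod\nu$ of the $i$-th part of a group. A stride $s\in\mathcal S$ and an integer $u\in U_\sigma$ name a clique as follows.

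- In group 1, $\sigma$ names the vertices through a fixed bijection from $\Sigma$ to $\{0,\dots,\nu-1\}^\kappa$.
- In groups 2 and 3, the vertices are the base-$\nu$ digits of $x$ and of $x'$.
- In group 4, they are named by $S-RDj$ and the primes of $\mathcal P$ that divide $\sigma$.
- In group 5, they are named by $u$ and the primes of $\mathcal P$ that divide $\sigma-D$.

By the Chinese remainder theorem, every clique is named. Write $\operatorname{wt}(s,u)$ for the weight of the clique named by $s$ and $u$.

Call a function of $s$ *simple* if it is a sum of $O(1)$ *tables*, each depending only on $\sigma$, $j$ and at most two of the $2\kappa$ digits of $x$ and $x'$. Linear functions of $s$ are simple. So is the total weight of the edges within groups 1 to 4.

Let $\mu$ be a prime or a product of two distinct primes. A function $f$ on $\mathbb Z$ is *centered modulo $\mu$* if it has period $\mu$ and sums to zero over every coset of every subgroup of prime order in $\mathbb Z_\mu$. The following standard identity lets us test divisibility by summation.

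**Lemma 4.** If $f$ is centered modulo $\mu$, then $\frac1\mu\sum_{i=1}^{\mu}f(z+ie)$ equals $f(z)$ when $\mu\mid e$, and equals zero otherwise.

*Proof.* The multiples of $e$ run uniformly through a subgroup of $\mathbb Z_\mu$. If this subgroup is nontrivial, it is a union of cosets of a subgroup of prime order. ∎

We now center the weights that involve group 5. From here on, $p$ and $q$ range over $\mathcal P$.

Consider the total weight between the group-2 vertices given by $x$ and the group-5 vertex named by $z$ and $q$. It is a function of $z\bmod q$. Subtract its mean and call the result $f_q(x,z)$. Define $f'_q(x',z)$ likewise for group 3.

For $p\ne q$, consider the edge between the group-4 vertex named by $z,p$ and the group-5 vertex named by $z,q$. Its weight is a matrix indexed by $(z\bmod p,\ z\bmod q)$. Subtract the row and column means, add the overall mean, and call the result $W_{pq}(z)$. This function is centered modulo $pq$. Put
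$$W_\sigma=\sum_{p\mid\sigma,\ q\mid\sigma-D}W_{pq}.$$
No prime occurs here as both $p$ and $q$, because $D\le\nu$.

Each subtracted mean that we need is either simple or a function of $(\sigma,u)$. The edges from group 5 to groups 1 and 5 also depend only on $(\sigma,u)$. Hence there are a simple function $h_0$ and a function $\theta$ such that
$$\operatorname{wt}(s,u)=h_0(s)+\theta(\sigma,u)+W_\sigma(z^*)+\sum_{q\mid\sigma-D}\bigl(f_q(x,u)+f'_q(x',u)\bigr)\tag{1}$$
for every integer $z^*$ satisfying
$$z^*\equiv S-RDj\!\!\pmod\sigma,\qquad z^*\equiv u\!\!\pmod{\sigma-D}.\tag{2}$$

Finally, put $H=10Z$ and let $\langle v\rangle$ be the number whose base-$H$ digits, possibly negative, are the coordinates of $v$. This map is linear. All vectors below have coordinates of absolute value less than $H$, so $\langle v\rangle$ has the sign of the first nonzero coordinate of $v$.

### 4.3 The Second Observation: A Track Adds Up a Clique

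**Lemma 5.** There are a track with $O(Q^2)$ stones and a simple function $h$ such that, for every $s\in\mathcal S$,
$$\gamma(s)+h(s)=\min_{u\in U_\sigma}\operatorname{wt}(s,u).$$
The costs and table entries are polynomially bounded rationals. They can be computed to any inverse-polynomial accuracy in $O(\nu^2Q^2)$ time.

*Proof.* Write a stride as $s=(\sigma,\phi)$ with $\phi=(2Z,x,x',j)$. Write a stone as $(z,o)$, with *site* $z\in\{0,\dots,2Z\}$ and *offset* $o\in\mathbb Z^4$.

**The stones.** A *slot* is the set of sites at distance less than $S/2$ from a center. Every site outside the slots holds one *plain* stone, with offset zero.

Slots come in pairs called *probes*. Stones in the left slot of a probe have offset $-a$, and stones in the right slot have offset $b$, as listed below. Hatted labels range over all values of the corresponding coordinate of a stride. Right stones are placed at every site $z'$ of their slot. The integer $Z'$ is the least multiple of $R$ that is at least $2Z-2S$.

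| Probe | Centers | Left sites | $a$ | $b$ | Target $\phi^*$ |
|---|---|---|---|---|---|
| entry | $S,\ 2S$ | $S-RD\hat\jmath$ | $(2Z,\hat x,0,\hat\jmath)$ | $(0,0,\hat x',0)$ | $(2Z,x,x',j)$ |
| middle $0$ | $Z,\ Z+S$ | $z\in U_{\hat\sigma}$ | $(2Z-z-\hat\sigma,0,0,0)$ | $(z',0,0,0)$ | $(2Z,0,0,0)$ |
| middle $i$, $1\le i\le2\nu$ | $Z+2iS,\ Z+(2i+1)S$ | all | $(2Z,\hat x,0,0)$ | $(0,0,\hat x',0)$ | $(2Z,x,x',0)$ |
| exit | $2Z-2S,\ 2Z-S$ | $Z'+RD\hat\jmath$ | $(2Z,\hat x,0,\hat\jmath)$ | $(0,0,\hat x',0)$ | $(2Z,x,x',j)$ |

There are $O(Z+\nu SN)=O(Q^2)$ stones, and always $a,b\succeq0$.

**Short routes.** Fix $s\in\mathcal S$ and put $\Delta=T\sigma-Z$. A step advances at most $\sigma$ sites, and $(2T-1)\sigma<2Z$. Every route therefore has at least $2T$ steps. Call it *short* if it has exactly $2T$.

Let $z_\tau$ be the site of stone $\tau$ of a short route, and let $y_\tau=\tau\sigma-z_\tau$ be its *lag*. Then
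$$0=y_0\le y_1\le\dots\le y_{2T}=2\Delta<10Y.$$
The *slip* of step $\tau$, which ends at stone $\tau$, is $y_\tau-y_{\tau-1}$.

Put $J=4\nu+1$. For $-1\le i\le J+1$, stone $T+i$ is within $O(\nu Y)<S/2$ sites of $Z+iS$. For $0\le i\le3$, stones $i$ and $2T-i$ are within $O(Y)$ sites of $iS$ and $2Z-iS$. Consequently:

- stones $1$ and $2$ lie in the entry probe;
- stones $T+2i$ and $T+2i+1$ lie in middle probe $i$;
- stones $2T-2$ and $2T-1$ lie in the exit probe;
- all other stones are plain.

Call steps $2$, $\ T+1,\dots,T+J$ and $2T-1$ *rigid*. The remaining steps, except the first and the last, are *grid steps*. The site of a stone determines the kinds of steps that enter and leave it, independently of $s$.

A step with positive slip is always permitted. A step with zero slip is also permitted if it goes from an offset $\succeq0$ to an offset $\preceq0$. This covers every step except the one inside each probe. There, a step with zero slip is permitted exactly when $a+b\preceq\phi$, which is equivalent to $a+b\preceq\phi^*$.

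Define the *deficit* of a probe as $\langle\phi^*-a-b\rangle$. When the slip is zero, the deficit is a nonnegative integer. It vanishes exactly when the hatted labels equal the corresponding coordinates of $s$.

Define the *penalty* of a grid step from site $z$ to site $z'$ as the number of integers in $(z',z+\sigma]$ whose residue modulo $R$ is not in $\{1,\dots,D\}$. If $G(v)$ counts such integers in $[1,v]$, then by Lemma 3(c) the penalty equals
$$G(z+D)-G(z')+(R-D)(\sigma-D)/R.$$
Zero penalty forces the slip to be at most $D$. Conversely, the penalty is zero if the slip is zero, or if the slip is at most $D$ and $R\mid z'$.

**The costs.** Consider four quantities on short routes.

1. $\Phi_1$ is the total slip of the rigid steps.
2. $\Phi_2$ is the sum of all deficits and penalties.
3. $\Phi_3=\sum_{\tau=1}^{2T-1}y_\tau-\rho(\hat\sigma,z_T)$, where $\hat\sigma$ is the label of stone $T$ and $\rho$ is defined below.
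4. $\Phi_4$ is the sum of the *payloads* of the stones, also defined below.

Each $\Phi_i$ is a sum of terms attached to the inner stones of the route, plus a simple function of $s$. The attached terms do not depend on $s$. This is clear from the formula $z+\sigma-z'$ for a slip, the formula for a penalty, and the linearity of deficits and lags.

Let $M$ be an integer larger than ten times the sum of the absolute values of all these terms over the whole track. Give each inner stone the cost $M^4$ plus its four terms, multiplied by $M^3,M^2,M$ and $1$ respectively. These costs are positive.

Call a short route *tight* if $\Phi_1=\Phi_2=0$. We construct tight routes next. Since $\Phi_1$ is a nonnegative integer, and so is $\Phi_2$ when $\Phi_1=0$, it then follows that every cheapest route is tight.

**Tight routes.** In a tight route all labels agree with $s$. Thus $z_1=S-RDj$, $\ z_{2T-2}=Z'+RDj$, and $u=z_T$ belongs to $U_\sigma$. The lags at the entry, middle and exit probes are
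$$\alpha=\sigma-S+RDj,\qquad y=T\sigma-u,\qquad\beta=(2T-2)\sigma-Z'-RDj.$$
By Lemma 3, $\ 0\le\alpha<2Y\le y<3Y<\beta\le2\Delta$. Every step other than the first and last has slip at most $D$, so
$$\begin{aligned}y_\tau&\ge\max\{\alpha,\ y-(T-\tau)D\}&&(1\le\tau\le T),\\ y_\tau&\ge\max\{y,\ \beta-(2T-2-\tau)D\}&&(T\le\tau\le2T-2).\end{aligned}\tag{3}$$

For any $u\in U_\sigma$, take equality in (3), put $y_{2T-1}=\beta$, and use the labels of $s$. We call the result the *canonical route* of $u$.

This route is tight. Its rigid steps have zero slip because $T\ge Q$ is much larger than $10Y+J$. A grid step with positive slip has slip at most $D$, and it ends at
$$u-(T-\tau)(\sigma-D)\qquad\text{or}\qquad Z'+RDj-(2T-2-\tau)(\sigma-D).$$
Both are multiples of $R$, so its penalty is zero. Every other tight route through $u$ has a lag sum larger by at least one.

**The lag sum.** For $e\ge0$ put $F(e)=\sum_{i\ge0}\max\{0,e-iD\}$. The canonical route has lag sum
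$$T\alpha+F(y-\alpha)+(T-2)y+F(\beta-y)+\beta.$$
Since $F(e+D)-F(e)=e+D$, the difference $F(e)-e^2/(2D)-e/2$ depends only on $e\bmod D$. The residues of $\alpha$, $y$ and $\beta$ modulo $D$ depend only on $\sigma$, and so does the sum $\alpha+\beta$. The lag sum therefore equals
$$\rho(\sigma,u):=\frac{y^2-y(\alpha+\beta)}D+(T-2)y$$
plus a function of $(\sigma,j)$.

With this choice of $\rho$, all canonical routes for $s$ have the same value of $\Phi_3$, and this value is a simple function of $s$. Every other tight route has $\Phi_3$ larger by at least one. Hence a cheapest route is a canonical route with the least payload.

**The payload.** A left stone of middle probe $0$, with site $z$ and label $\hat\sigma$, has payload $\theta(\hat\sigma,z)$. For $i\ge1$, the left and right stones of middle probe $i$ have payloads
$$\sum_{q\ge i}\frac{f_q(\hat x,\ z-2iD)}q\qquad\text{and}\qquad\sum_{q\ge i}\frac{f'_q(\hat x',\ z'-(2i+1)D)}q.$$
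On the canonical route, $z=u+2i\sigma$ and $z'=u+(2i+1)\sigma$. Each $q$ is odd, so Lemma 4 with $e=2(\sigma-D)$ shows that these payloads add up to the last sum in (1).

It remains to produce $W_\sigma(z^*)$. For $p\ne q$, choose $e_{pq}\in[0,pq)$ with $e_{pq}\equiv0\pmod p$ and $e_{pq}\equiv D\pmod q$. The function
$$V_{pq}(z)=W_{pq}(z+Re_{pq})-W_{pq}(z)$$
is centered modulo $pq$. For a site $z$, let $r\in[0,R)$ satisfy $z\equiv rD\pmod R$. A plain stone with $0<z<Z$ has payload
$$g(z)=\sum_{p\ne q:\ 1\le r\le pq}\frac{V_{pq}(z-re_{pq})}{pq}.$$
In particular, $g$ vanishes on multiples of $R$. All stones not yet mentioned have payload zero.

Let $R\mid z$. Since $\sigma\equiv D\pmod R$ and $pq<R$, Lemma 4 gives
$$\begin{aligned}\sum_{r=1}^Rg(z+r\sigma)&=\sum_{p\ne q}\frac1{pq}\sum_{r=1}^{pq}V_{pq}\bigl(z+r(\sigma-e_{pq})\bigr)\\&=\sum_{p\mid\sigma,\ q\mid\sigma-D}V_{pq}(z)\ =\ W_\sigma(z+R\sigma)-W_\sigma(z).\end{aligned}\tag{4}$$

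From stone $1$, the canonical route takes steps of $\sigma$ sites until stone $\tau^*=T-(y-\alpha)/D$. It then takes steps of $\sigma-D$ sites until it reaches $u$. The turning site $z^*=z_{\tau^*}$ thus satisfies (2). This site and all later ones up to $u$ are multiples of $R$.

Let $\tau_0$ be the first index $\tau\ge2$ with $R\mid z_1+(\tau-1)\sigma$. It depends only on $(\sigma,j)$, and $\tau_0\le R+1\le\tau^*$. The difference $\tau^*-\tau_0$ is a multiple of $R$, so (4) telescopes:
$$\sum_{\tau=3}^{T-1}g(z_\tau)=W_\sigma(z^*)+\Bigl(\sum_{\tau=3}^{\tau_0}g(z_\tau)-W_\sigma(z_{\tau_0})\Bigr).$$
The bracket depends only on $(\sigma,j)$.

By (1), the payload of the canonical route is $\operatorname{wt}(s,u)$ plus a simple function of $s$. All its other costs are simple functions of $s$ as well. Let $h$ be the negative of their total. This proves the identity.

After tabulating $f_q$, $f'_q$ and $W_{pq}$, each stone needs $O(\nu^2)$ operations. The tables of $h$ need $O(NmR\nu^2)=O(Q^2)$ operations in all. ∎

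### 4.4 The Third Observation: Sizes Simulate a Track

**Lemma 6.** Take the stones of Lemma 5 with any polynomially bounded nonnegative integer costs, zero at both ends. Let $h$ be a simple function with polynomially bounded integer tables. In $\tilde O(Q^2)$ time we can construct $O(Q^2)$ polynomially bounded sizes and an integer $K$ such that
$$\mathrm{OPT}=K+\min_{s\in\mathcal S}\bigl(\gamma(s)+h(s)\bigr).$$

*Proof.* After adding constants, we may assume that $h=h_1+\dots+h_{k'}$, where every table has entries in $[0,M')$ for an integer $M'$. Choose an integer $B$ larger than $100$ times both $k'M'H^5$ and the total cost of all stones. Put
$$[v]=v_1H^2+v_2H+v_3,\qquad\operatorname{len}(v)=B\bigl(\langle v\rangle+H^6[v]\bigr).$$

The map $\operatorname{len}$ is linear. If $v\succ0$, then $\operatorname{len}(v)\ge B$. If moreover one of the first three coordinates of $v$ is nonzero, then $\operatorname{len}(v)\ge BH^6$.

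Let $t_0=\min_{s\in\mathcal S}\operatorname{len}(s)$. With $\Lambda=\operatorname{len}(1,0,0,0,0)$, every $\operatorname{len}(v)$ is within $\Lambda$ of $v_1\Lambda$. Since $Y=o(S)$, all strides in $\mathcal S$ have length $(1+o(1))t_0$.

The instance is a concatenation of *blocks*, each beginning and ending with a datum of size zero. Such data are free checkpoints, so $c(t)$ is the sum of the corresponding functions of the blocks. We describe some blocks by placing data as intervals on a line. Each gap between them is then one further datum, called a *filler*.

**The track block.** For each stone $v$, place a datum whose size is the cost of $v$ and whose left end is $\operatorname{len}(v)$. Every filler is larger than $B/2$, and hence costs more than any route.

Let $\operatorname{len}(s)\le t<\operatorname{len}(s)+B/2$ with $s\in\mathcal S$. The segment between stones $v\prec v'$ has size $\operatorname{len}(v'-v)$ minus the cost of $v$. This is at most $t$ exactly when $v'-v\preceq s$. The block therefore costs $\gamma(s)$.

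**Pair blocks.** Let $A,A'\subset\mathbb Z^5$, let $\lambda\le B$ be a positive integer, and let $f:A\to\{0,\dots,\lambda-1\}$. Assume that:

- every $s\in\mathcal S$ has exactly one representation $a+a'$ with $a\in A$ and $a'\in A'$;
- within each set, first coordinates differ by at most $2Y$;
- within each set, distinct vectors have lengths at least $6\lambda H^5$ apart.

For $a\in A$, place a datum of size $\lambda(H^5-\langle a\rangle)+f(a)$ with right end $-\operatorname{len}(a)$. For $a'\in A'$, place a datum of size $\lambda(H^5-\langle a'\rangle)$ with left end $\operatorname{len}(a')$. Add a filler of size $\lfloor t_0/2\rfloor$ at each end.

The placed data have sizes in $[0,2\lambda H^5]$, and every filler has size at least $4\lambda H^5$. The data form two clusters of width $o(t_0)$ at distance $(1+o(1))t_0$.

Let $t_0\le t\le1.1t_0$. A solution that uses no filler needs a checkpoint in each cluster, since otherwise one segment exceeds $1.4t_0$. Its two innermost checkpoints $a,a'$ satisfy $\operatorname{len}(a+a')\le t$. Conversely, any such pair is a solution, and it costs no more than a filler.

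The pair costs $2\lambda H^5-\lambda\langle a+a'\rangle+f(a)$. Because $f<\lambda$, a best pair has the largest sum subject to $\operatorname{len}(a+a')\le t$. If this sum is $s\in\mathcal S$, the block costs
$$2\lambda H^5-\lambda\langle s\rangle+f(a).\tag{5}$$

We use pair blocks in two ways.

- *One table block for each $h_i$.* Let $A$ consist of the strides in $\mathcal S$ with the digits not read by $h_i$ set to zero. Let $A'$ consist of the vectors $(0,0,x,x',0)$ in which the digits read by $h_i$ are zero. Then $A+A'=\mathcal S$. Take $\lambda=M'$ and $f=h_i$.
- *One fine block.* As $s$ ranges over $\mathcal S$, let
 $$A=\{(j,0,x',x',j)\},\qquad A'=\{(\sigma-j,\ 2Z,\ x-x',\ 0,\ 0)\}.$$
 Take $\lambda=B-k'M'$ and $f=0$. Distinct vectors of either set differ in their first three coordinates, so the spacing assumption holds.

All these sets have size $O(Nm\nu^2+NY)=O(Q^2)$. By (5), at $t=\operatorname{len}(s)$ the pair blocks together cost a constant plus $h(s)-B\langle s\rangle$.

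**Step blocks.** For each two consecutive strides $s\prec s'$ of $\mathcal S$ with $[s]<[s']$, put $e=BH^6([s']-[s])=o(t_0)$. Form a block of three data with total size $\operatorname{len}(s')$, in which the middle datum has size $e$ and the outer two differ by at most one.

For $t\ge t_0$, this block costs $e$ if $t<\operatorname{len}(s')$ and zero otherwise. There are fewer than $N^2$ step blocks. At $t=\operatorname{len}(s)$ they together cost a constant minus $BH^6[s]$.

**The guard block** consists of one datum of size $t_0$. It costs $t_0$ if $t<t_0$ and zero otherwise.

Adding all blocks, for $s\in\mathcal S$ and $t=\operatorname{len}(s)$ the budget cancels, and
$$t+c(t)=K+\gamma(s)+h(s)$$
for a known constant $K$. It remains to show that no other budget is better.

A budget $t<t_0$ saves at most $t_0$ compared with the budget $t_0$. It pays $t_0$ for the guard and no less for the other blocks, so it is no better.

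For $t\ge t_0$, let $s$ be the largest stride in $\mathcal S$ with $\operatorname{len}(s)\le t$, and put $\delta=t-\operatorname{len}(s)$. The step and guard blocks cost the same at $t$ as at $\operatorname{len}(s)$. At $\operatorname{len}(s)$, the fine block costs at most $4BH^5$, and the track and table blocks together cost at most $B/2$. So $t$ is no better if $\delta\ge5BH^5$.

Suppose $\delta<5BH^5$. Then $t\le1.1t_0$ and $\delta<BH^6$. The largest feasible sum $v$ in the fine block satisfies $v\succeq s$ and $\operatorname{len}(v-s)\le\delta$, so it agrees with $s$ in the first three coordinates. Its last two coordinates come from $A$. Thus $v\in\mathcal S$, and $v=s$ by the choice of $s$. The cost of the fine block is unchanged.

If $\delta\ge B/2$, the track and table blocks cannot repay $\delta$. If $\delta<B/2$, their costs are unchanged too. In both cases $t$ is no better than $\operatorname{len}(s)$. ∎

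### 4.5 The Reduction

**Theorem 2.** For every fixed $\kappa$, minimum-weight $5\kappa$-clique with $\nu$ vertices per part reduces, in deterministic $O(\nu^{2\kappa+18})$ time, to one instance of checkpoint selection with $n=O(\nu^{2\kappa+16})$ positive, polynomially bounded integer sizes.

*Proof.* Every clique is named by some $(s,u)$. By Lemma 5, the minimum clique weight is $\min_{s\in\mathcal S}(\gamma(s)+h(s))$.

Let $\Omega$ be an integer larger than twice the combined number of stones and tables. Multiply all costs and table entries by $\Omega$, and replace each by an integer within distance one, keeping the end costs zero. The scaled minimum changes by less than $\Omega/2$. Since the clique weight is an integer, it can still be recovered.

Apply Lemma 6. Finally, replace each size $d$ by $(n+2)d+1$. This multiplies the value of each solution by $n+2$ and adds at most $n+1$, so the old optimum is recovered by integer division. The bounds follow from $Q^2=O(\nu^{2\kappa+16})$. ∎

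**Corollary 1.** Suppose checkpoint selection with polynomially bounded integer sizes can be solved in $O(n^\eta)$ time, where $\eta\ge1$. Then minimum-weight $k$-clique can be solved in $O(\nu^{2\eta k/5+18\eta})$ time for every $k$ divisible by five. In particular, under the combinatorial $k$-clique hypothesis, no combinatorial algorithm achieves $\eta<5/2$.

*Proof.* The first claim follows from Theorem 2. For $\eta=5/2-\varepsilon$ and $k\ge225/\varepsilon$, the exponent is at most $k-2\varepsilon k/5+45\le(1-\varepsilon/5)k$. The reduction uses only searching, sorting and elementary arithmetic, so it turns a combinatorial algorithm into a combinatorial one. ∎

A quadratic algorithm of any kind would thus solve minimum-weight $k$-clique in $O(\nu^{0.8k+36})$ time. Reaching the leading exponent $0.8k$ through triangles, as in [14], would require minimum-weight triangle in about $\nu^{2.4}$ time.

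## 5 Conclusion and Future Work

We have lowered the time for checkpoint selection from $O(n^3)$ to $\tilde O(n^{5/2})$, and shown that this exponent is optimal among combinatorial algorithms under the combinatorial $k$-clique hypothesis. The gap between the two memory models of Hong et al. is therefore real under that hypothesis. The model that releases checkpoints early is solvable in linear time, while the simpler model is not even quadratic.

Our results are worst-case statements, and we have not run experiments. The hard instances need a wide range of sizes. For integer sizes in $[1,W]$ the optimum is $O(W\sqrt n)$, so trying every budget takes only $O(Wn^{3/2})$ time. The exact dependence on $W$ remains open. It is also open whether algebraic methods such as those of [14] can bring the exponent below $5/2$.
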